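# Landing on a wealth target with random discrete order flow: two critical rates of explosion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the illiquid market of Gassiat, Pham and Sîrbu with a Black–Scholes asset. Trading occurs at the jumps of a Poisson process whose intensity $\lambda(t)$ is not integrable at the horizon $T$. We ask how fast $\lambda$ must explode for terminal wealth to equal a given level $K$ with positive probability, and we find two sharp thresholds. For $\lambda(t)=\kappa/(T-t)$, some admissible strategy lands exactly on a level $K$ other than the initial wealth if and only if $\kappa>\kappa_c$, where $\kappa_c$ is a universal constant given by a one-dimensional variational formula. Optimal strategies need a faster order flow. Suppose that the drift is positive, that the utility is concave and strictly increasing with a single kink at $K$ and Lipschitz marginal utility near $K$ on each side, and that initial wealth is below $K$. If $\lambda(t)=\gamma\log^2(T-t)/(T-t)$ near $T$, then optimal terminal wealth has an atom at $K$ if and only if $\gamma>1/8$. Neither constant depends on the drift, the volatility or the utility. Both results extend to irregular intensities satisfying one-sided bounds.

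**Key words:** liquidity modelling, discrete order flow, inhomogeneous Poisson process, kinked utility, control capacity, phase transition.

**MSC Classification (2020):** 91G10, 93E20, 60G42.

**JEL Classification:** G11, C61.

## 1 Introduction

An investor who trades continuously can finish with exactly a prescribed wealth: she sells when her portfolio reaches it. If her utility has a kink at that level, for instance because it is a liability or a benchmark, she also wants to finish there. In the unconstrained Black–Scholes market with nonzero drift, optimal wealth is the inverse marginal utility of a multiple of the state price density, so it has an atom at the kink. With finitely many exogenous trading dates such atoms are impossible, except at the initial wealth, because each return has a density.

Gassiat, Pham and Sîrbu [5] introduced a market that lies between these two cases. Quotes arrive at Poisson times which accumulate at the horizon, as for power forwards near delivery. They solve the optimal investment problem for every intensity with $\int_0^T\lambda=\infty$, and the speed of the explosion plays no role in their solution. We ask what this speed buys. When *can* the investor land exactly on a target, and when does she *choose* to?

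Poisson trading dates with constant intensity were studied by Rogers and Zane [10], Matsumoto [7], and Pham and Tankov [8]. Gang and Kim [4] recently treated general, possibly nonsmooth, utilities with transaction costs and Cox trading times. For nonsmooth utility without trading frictions, see Bouchard, Touzi and Zeghal [3]. To our knowledge, the effect of an exploding order flow on the atoms of terminal wealth has not been considered.

The closest work to our first question comes from probability and control. Gurel-Gurevich, Peres and Zeitouni [6] and Armstrong and Zeitouni [2] obtain polynomial bounds on the probability that a nondegenerate controlled martingale is near a target at a late time. Alexander [1] studies a walk that may pause for limited periods. Ranade and Sahai [9] show that the stabilizability of a scalar system with random control gain $Y$ is governed by the *control capacity* $\max_m-\mathbb E\log|1+mY|$. We borrow this quantity, and the logarithmic martingale argument that goes with it.

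We work with a Black–Scholes asset. Theorem 3.1 shows that the critical intensity for the first question is $\kappa_c/(T-t)$. The investor must shrink her distance to the target faster than the remaining volatility $\sqrt{T-t}$ shrinks, and $\kappa_c$ is the point where control capacity matches this rate. Beyond the mechanism of [9], we have to link atoms to this race, allow for a growth factor that is random and correlated with the gain, and settle the critical case.

Our main result, Theorem 4.1, shows that the critical intensity for the second question is

$$\frac{\log^2(T-t)}{8\,(T-t)}.$$

It assumes a positive drift, a concave utility that is regular on both sides of its kink, and an initial wealth below the kink. This threshold does not come from capacity. It comes from the risk of jumping over the kink between two quotes, which is a large deviation for the return. The optimal strategy is not explicit, and the main difficulty is to show that it takes enough risk near the kink. We do this with a supermartingale built from the value function itself.

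The paper is organized as follows. Section 2 describes the market and collects estimates for one trading period. Section 3 determines when a target is attainable. Section 4 treats optimal investment.

## 2 The illiquid market model and one-step estimates

The interest rate is zero, and the asset follows $dS_t=S_t(b\,dt+c\,dB_t)$ with $b\in\mathbb R$ and $c>0$. Put $\theta=b/c$. Quotes arrive at $\tau_0=0$ and at the jumps $\tau_1<\tau_2<\cdots$ of a Poisson process independent of $B$. Its intensity $\lambda:[0,T)\to(0,\infty)$ is locally integrable with $\int_0^T\lambda=\infty$, so that $\tau_n\uparrow T$.

Let $Z_{n+1}=S_{\tau_{n+1}}/S_{\tau_n}-1$ and $\mathcal F_n=\sigma(\tau_i,Z_i:1\le i\le n)$. As in [5], an admissible strategy is an adapted sequence $(\alpha_n)$ such that

$$X_{n+1}=X_n+\alpha_nZ_{n+1},\qquad 0\le\alpha_n\le X_n,$$

where $X_0>0$ is given. The terminal wealth is $X_T=\lim_nX_n$.

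The sequence $(X_n)$ samples a continuous-time wealth process whose risky proportion lies in $[0,1]$. Hence, for an investor starting at a quote at time $t$ with wealth $x$, and with $s=T-t$,

$$\mathbb E\sup_n(X_n/x)^q\le C_q\ \ (q\in\mathbb R),\qquad \|X_T-x\|_2\le Cx\sqrt s,\qquad|\mathbb EX_T-x|\le Cxs.\tag{2.1}$$

Moreover, $(X_n)$ is a uniformly integrable martingale under the measure $\mathbb Q$ with density

$$H=\exp\big(-\theta(B_T-B_t)-\theta^2s/2\big).$$

The same facts hold conditionally on $\mathcal F_n$, with $(t,x)=(\tau_n,X_n)$.

Fix a target $K>0$. To a state $(t,x)$ we attach

$$s=T-t,\qquad L=\log(1/s),\qquad y=x-K,\qquad u=|y|/\sqrt s,\qquad j=\operatorname{sign}y,$$

with $j=1$ if $y=0$. A subscript $n$ denotes the value at $(\tau_n,X_n)$. A prime on a function of the state denotes its value at the next quote. Let $\Delta$ be the waiting time and $r=\Delta/s\in(0,1)$. The next return is $Z=c\sqrt\Delta\,G_\Delta$, where $G$ is standard normal and independent of $r$, and

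$$G_d=\frac{\exp\big(c\sqrt d\,G+(b-c^2/2)d\big)-1}{c\sqrt d},\qquad G_0=G.$$

If $y\ne0$ and the amount $a$ is invested, we define the *leverage* $m$ and the variables $\sigma$ and $\xi$ by

$$m=\frac{ca\sqrt s}{|y|},\qquad\sigma=m\sqrt r,\qquad\xi=\frac{y'}y=1+j\sigma G_\Delta.\qquad\text{Then}\quad\frac{u'}u=\frac{|\xi|}{\sqrt{1-r}}.\tag{2.2}$$

Constants $C$ may change from line to line, and $o(\cdot)$ refers to $s\to0$. Both are uniform in the states and controls under consideration.

The following facts are immediate from the formula for $G_d$. Uniformly in $d\le T$ and for every $q\ge1$, the density of $G_d$ is at most $C_q(1+|z|)^{-q}$, and

$$\|G_d-G\|_q\le C_q\sqrt d,\qquad\mathbb EG_d=\theta\sqrt d\,(1+O(d)).$$

Also, $G_d$ is an increasing function of $G$, and for small $s$ and $d\le s$,

$$|G_d-G|\le1/2\quad\text{on }\{|G|\le L\}.\tag{2.3}$$

**Lemma 2.1.** *The following estimates are uniform in $d\in[0,T]$ and $\sigma\in\mathbb R$.*

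*(i) The variable $\Theta_d=|1+\sigma G_d|/(1\vee|\sigma|)$ satisfies $\mathbb E[\Theta_d^{-1/2}+\Theta_d^2]\le C$ and $\mathbb E|\log\Theta_d-\log\Theta_0|\le Cd^{1/8}$.*

*(ii) For $|\sigma|\le1$ and $0<p\le1$,*

$$\mathbb E|1+\sigma G_d|^p=1-\tfrac{p(1-p)}2\sigma^2+p\,O(\sigma^4+|\sigma|\sqrt d),$$

$$\mathbb E\log|1+\sigma G_d|=-\tfrac12\sigma^2+O(\sigma^4+|\sigma|\sqrt d).$$

**Proof.** For $|\sigma|\le1$, the density bound gives

$$\mathbb E\big[|1+\sigma G_d|^{-1/2};\ |\sigma G_d|>1/2\big]\le C\sigma^4.\tag{2.4}$$

This proves the first bound in (i) when $|\sigma|\le1$. For $|\sigma|>1$ it follows from the density bound directly. The second bound follows from the Cauchy–Schwarz inequality and

$$|\log\Theta_d-\log\Theta_0|\le4|\Theta_d-\Theta_0|^{1/4}\big(\Theta_d^{-1/4}+\Theta_0^{-1/4}\big).$$

For (ii), expand $(|1+z|^p-1)/p$, or $\log|1+z|$, to third order at $0$. The remainder is at most $C(z^4+|1+z|^{-1/2}1_{\{|z|>1/2\}})$, uniformly in $p$. Now use (2.4), and the fact that $\mathbb EG_d$, $\mathbb EG_d^2-1$ and $\mathbb EG_d^3$ are $O(\sqrt d)$. □

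If $u_n$ is bounded along a subsequence, then $X_T=K$. The next lemma is a converse.

**Lemma 2.2.** *For every admissible strategy, $u_n\to0$ almost surely on $\{X_T=K\}$. If $X_0\ne K$, then almost surely $u_n>0$ for all $n$.*

**Proof.** Let $P_n=\mathbb P[X_T=K\mid\mathcal F_n]$. By (2.1),

$$|y_n|P_n=\big|\mathbb E[(X_T-X_n)1_{\{X_T=K\}}\mid\mathcal F_n]\big|\le CX_n\big(s_n+\sqrt{s_n(1-P_n)}\big).$$

By Lévy's zero–one law, $P_n\to1$ on $\{X_T=K\}$. The second claim follows by induction, since returns have conditional densities. □

## 3 Attainable targets and control capacity

When $\lambda(t)=\kappa/(T-t)$, the law of $r$ does not depend on $t$. It is the law of a variable $R_\kappa$ with $\mathbb P[R_\kappa>z]=(1-z)^\kappa$ for $z\in[0,1]$. Taking $R_\kappa$ independent of $G$, define

$$\mathcal C(\kappa)=\sup_{m\ge0}\Big(-\mathbb E\log\big|1+m\sqrt{R_\kappa}\,G\big|\Big),\qquad\kappa_c=\inf\{\kappa>0:\ 2\kappa\,\mathcal C(\kappa)>1\}.$$

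Thus $\mathcal C(\kappa)$ is the control capacity, in the sense of [9], of the gain $\sqrt{R_\kappa}G$. It is compared with $\mathbb E\log(1-R_\kappa)^{-1/2}=1/(2\kappa)$.

**Lemma 3.1.** *We have $0<\kappa_c<\infty$ and $2\kappa_c\,\mathcal C(\kappa_c)\le1$.*

**Proof.** By Lemma 2.1, the function $\psi(\sigma)=\mathbb E\log|1+\sigma G|$ is continuous and bounded below, and $\psi(\sigma)\le-\sigma^2/2+C\sigma^4$ for all $\sigma$. The lower bound shows that $\mathcal C$ is bounded, so $\kappa_c>0$.

We have $\mathbb ER_\kappa=1/(\kappa+1)$ and $\mathbb ER_\kappa^2\le2/(\kappa+1)^2$. Taking $m^2$ to be a small multiple of $\kappa+1$ shows that $\inf\mathcal C>0$, so $\kappa_c<\infty$.

Finally, $\mathcal C$ is a supremum of continuous functions of $\kappa$. The set defining $\kappa_c$ is therefore open and does not contain its infimum. □

**Theorem 3.1.**

*(i) If $\liminf_{t\uparrow T}(T-t)\lambda(t)>\kappa_c$, then for every $K>0$ there is an admissible strategy with $\mathbb P[X_T=K]>0$.*

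*(ii) If $(T-t)\lambda(t)\le\kappa_c$ for all $t$ near $T$, then $\mathbb P[X_T=K]=0$ for every admissible strategy and every $K\ne X_0$.*

**Proof.** (i) Choose $\kappa$ below the lower limit with $2\kappa\mathcal C(\kappa)>1$. Suppose first that $\lambda(t)=\kappa/(T-t)$ near $T$. There is $m>0$ such that $|1+m\sqrt{R_\kappa}G|/\sqrt{1-R_\kappa}$ has negative expected logarithm. Its $p$-th moment is then less than $1$ for some small $p>0$. Since $G$ is symmetric and $\|G_\Delta-G\|_2\le C\sqrt s$, the leverage $m$ gives $\mathbb E(u'/u)^p\le1$ for $s\le s_0$, whatever the sign of $y$.

Choose $u_0>0$ such that $u_0\sqrt T$ and $mu_0/c$ are at most $K/2$. Take $\alpha_0=X_0$. With positive probability, $s_1\le s_0$ and $u_1\le u_0/2$. On this event take $\alpha_n=mu_n/c$ until $u_n$ first exceeds $u_0$. In all other cases invest nothing. This strategy is admissible, and the stopped process $u_n^p$ is a supermartingale. So with conditional probability at least $1-2^{-p}$ we have $u_n\le u_0$ for all $n\ge1$, and then $X_T=K$.

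For general $\lambda$, thin the quotes near $T$ to the intensity $\kappa/(T-t)$, using independent uniform variables. Follow the above strategy, and keep the number of shares unchanged at discarded quotes. By Fubini's theorem, some fixed value of the uniform sequence gives an $(\mathcal F_n)$-adapted strategy with $\mathbb P[X_T=K]>0$.

(ii) Add independent quotes so that the intensity equals $\kappa_c/(T-t)$ near $T$, and keep the number of shares unchanged at the added quotes. Enlarge $\mathcal F_n$ to record the prices at all quotes and which quotes were added. The conditional law of the next quote and return is still the one in Section 2 for the new intensity, and Lemma 2.2 remains valid. We count quotes from the first one in the region where the intensity is $\kappa_c/(T-t)$.

Put $D_{n+1}=\log(u_{n+1}/u_n)$. By (2.2) and Lemmas 2.1(i) and 3.1,

$$\mathbb E[D_{n+1}\mid\mathcal F_n]\ge-\mathcal C(\kappa_c)+\frac1{2\kappa_c}-Cs_n^{1/8}\ge-Cs_n^{1/8}.$$

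The series $\sum s_n^{1/8}$ converges almost surely, since $\mathbb Es_n^{1/8}$ decays geometrically. Let $M$ be the martingale part of $\sum D_n$. By Lemma 2.2, it suffices to show that $\mathbb P[M_n\to-\infty]=0$.

Conditionally on $\mathcal F_n$, Lemma 2.1(i) gives

$$D_{n+1}=\log^+m+\tfrac12\log\tfrac1{1-r}+\rho,\qquad\mathbb E[\rho^4\mid r]\le C(1+|\log r|^4),$$

uniformly in $m$. Hence the increments of $M$ have bounded conditional fourth moments. Their conditional variances are bounded below, because their mean given $r$ exceeds $1$ when $r$ is in a fixed neighbourhood of $1$.

By Burkholder's inequality, $Y=M_{n+i}-M_n$ therefore satisfies $\mathbb E[Y^4\mid\mathcal F_n]\le C_1\mathbb E[Y^2\mid\mathcal F_n]^2$, with $C_1$ independent of $n$ and $i$. A centred variable with this property is nonnegative with probability at least $1/(4C_1)$, by Hölder's inequality. Fatou's lemma gives

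$$\mathbb P[M_i\to-\infty\mid\mathcal F_n]\le1-\frac1{4C_1}\quad\text{for every }n.$$

By Lévy's zero–one law, this event is null. □

**Remark 3.1.** A rough quadrature gives $\kappa_c\approx2.9$. We have not certified this value and do not use it.

## 4 Optimal investment with a kinked utility

From now on $b>0$, and the investor maximizes $\mathbb E[U(X_T)]$. We assume:

**(HU)** The function $U:(0,\infty)\to\mathbb R$ is concave and strictly increasing, and $U(x)\ge-C(1+x^{-q})$ for some $q>0$. It is $C^1$ away from $K$, and $U'$ is Lipschitz on $[K/2,K)$ and on $(K,3K/2]$. The slopes $g_-=U'(K-)$ and $g_+=U'(K+)$ satisfy $\delta:=g_--g_+>0$.

An example is $U(x)=\log x-\delta(K-x)^+$. Optimal strategies exist by Lemma 4.1 below.

**Theorem 4.1.** *Assume $b>0$, **(HU)** and $X_0<K$. Let $\hat X$ be the wealth of any optimal strategy.*

*(i) If $\displaystyle\liminf_{t\uparrow T}\frac{(T-t)\lambda(t)}{\log^2(T-t)}>\frac18$, then $\mathbb P[\hat X_T=K]>0$.*

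*(ii) If $(T-t)\lambda(t)\le\frac18\log^2(T-t)$ for all $t$ near $T$, then $\mathbb P[\hat X_T=K]=0$.*

**Remark 4.1.** For $\lambda(t)=\kappa/(T-t)$ with $\kappa>\kappa_c$, the investor can land on the kink but almost surely does not, however large $\kappa$ and $\delta$ are. For $\lambda(t)=(T-t)^{-\beta}$ with $\beta>1$, she lands on it with positive probability, however small $\delta$ is. Theorems 3.1 and 4.1 leave open the intensities that oscillate around a critical curve or approach it from above.

**Remark 4.2.** Here is an informal explanation of the constant. For $\lambda=\gamma L^2/s$, the return has mean about $b/\lambda$, and its law is nearly two-sided exponential with scale $c/\sqrt{2\lambda}$. Balancing the expected gain against the expected overshoot of the kink gives $|y|/a\approx\frac L2\cdot c/\sqrt{2\lambda}$, that is, $m^2\approx8\gamma$. On the clock $L$, the drift of $\log u$ is about $(1-m^2)/2$, which changes sign at $\gamma=1/8$.

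### 4.1 Dynamic programming and the risk of crossing the kink

Let $v(t,x)$ be the value for an investor who starts at a quote at time $t$, and set

$$\mathcal Lf(t,x)=\sup_{0\le a\le x}\mathbb Ef(t',x+aZ).$$

The next lemma is proved in [5, Section 3] for smooth utilities. The argument does not need smoothness, and we recall it.

**Lemma 4.1.** *The function $v(t,\cdot)$ is concave and nondecreasing, and $U\le v=\mathcal Lv=\lim_i\mathcal L^iU$. Its slopes on $[K/2,\infty)$ are bounded uniformly in $t$. Optimal strategies exist. A strategy is optimal if and only if it almost surely uses a maximizer in $\mathcal Lv$ at every quote, and then $v(\tau_n,X_n)=\mathbb E[U(X_T)\mid\mathcal F_n]$.*

**Proof.** By backward induction, $\mathcal L^iU$ is concave and nondecreasing in $x$, and is the value when no stock is held after $\tau_i$. By (2.1), $U(X_n)\to U(X_T)$ in $L^1$ for every strategy. So $\mathcal L^iU\uparrow v$, and monotone convergence gives $v=\mathcal Lv$.

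Jensen's inequality gives $U(x)\le v(t,x)\le U(xe^{bs})$, which bounds the slopes. It also shows that $v(\tau_n,X_n)$ is a uniformly integrable supermartingale with limit $U(X_T)$. This is a martingale exactly when maximizers are used. A measurable maximizer exists by continuity in $a$. □

Let $\bar U(x)=U(K)+g_+y^+-g_-y^-$ be the tangent cone of $U$ at $K$, so that $\bar U\ge U$. Write $g=g_+$ if $j=1$ and $g=g_-$ if $j=-1$. Then

$$\bar U(x')=\bar U(x)+g\,aZ-\delta\,(jy')^-.\tag{4.1}$$

Define

$$W(t,y)=v(t,K+y)-\bar U(K+y),\qquad w(t,y)=\frac{W(t,y)}{g\theta\sqrt s\,|y|}\quad(y\ne0).$$

The function $W(t,\cdot)$ is concave on each side of $0$, and $W(t,0)\ge0$. Consequently,

$$w(t,y)\text{ is nonincreasing in }|y|\text{ on each side of }0.\tag{4.2}$$

Put $\omega(s)=\exp(-L^{5/4})$, which is smaller than every power of $s$ as $s\to0$.

**Lemma 4.2.** *For small $s$ and all $y>-K$,*

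$$W(t,y)\le L^{2/3}\sqrt s\,|y|+\omega(s).\tag{4.3}$$

*If moreover $|y|\le K/2$, every optimal wealth started from $(t,x)$ satisfies*

$$\mathbb E^{\mathbb Q}|X_T-K|\le C\big(|y|+\omega(s)\big).\tag{4.4}$$

**Proof.** Let $\beta=\frac12L^{2/3}\sqrt s$ and $g_1=g+j\beta$. For small $s$, $g_1\in[g_++\beta,g_--\beta]$. For all $z>-K$,

$$\bar U(K+z)-U(K)-g_1Hz\le|z|\operatorname{dist}\big(g_1H,[g_+,g_-]\big).$$

The distance vanishes unless $g_-|H-1|>\beta$. By Gaussian tails, its $L^2$ norm is at most $C\exp(-L^{4/3}/C)$. Take $z=X_T-K$, and use $\mathbb E[Hz]=y$ and (2.1). This gives

$$W\le\beta|y|+C(1+|y|)\exp(-L^{4/3}/C),$$

and (4.3) follows.

With $\bar g=(g_++g_-)/2$, we also have

$$\bar U(K+z)-U(K)=\bar gz-\tfrac\delta2|z|\le\bar gHz-\tfrac\delta4H|z|+C|z|\,|H-1|\,1_{\{|H-1|>1/C\}}.$$

Take again $z=X_T-K$ and expectations. The last term contributes at most $\omega(s)$. Since $\mathbb EU(X_T)\ge U(x)\ge U(K)-C|y|$, we obtain (4.4). □

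The next lemma says that an optimal position rarely moves the wealth by a large fraction of its distance to the kink. Throughout, $\varepsilon=L^{-1/3}$.

**Lemma 4.3.** *Let $s$ be small, $0<|y|\le K/2$ and $0\le h\le|y|$. Suppose that for every $t'>t$, the slopes of $v(t',\cdot)$ on $(0,K-h)$ exceed those on $(K+h,\infty)$ by at least $\delta/2$. Then every optimal $a$ at $(t,x)$ satisfies*

$$\mathbb E(-jy'-h)^+\le Ca\,\mathbb E\Delta,\tag{4.5}$$

$$\mathbb E[\sigma;\ \sigma>\varepsilon]\le s^{1/3}\,\mathbb E[\sigma\sqrt r;\ \sigma\le\varepsilon].\tag{4.6}$$

*The hypothesis on the slopes holds with $h=|y|$ whenever $|y|\ge s^3$.*

**Proof.** Let $D(t')\in[0,C]$ be the derivative of $v(t',\cdot)$ at $x$, taken on the side away from $K$. By concavity,

$$v(t',x')\le v(t',x)+D(t')\,aZ-\tfrac\delta2(-jy'-h)^+.$$

Since $\mathbb Ev(t',x')\ge\mathbb Ev(t',x)$ and $0\le\mathbb E[Z\mid r]\le2b\Delta$, this proves (4.5).

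Dividing (4.5) by $|y|$ gives

$$\mathbb E(-j\sigma G_\Delta-2)^+\le C\sqrt s\,\mathbb E[\sigma\sqrt r].$$

On $\{\sigma>\varepsilon\}$, the variable on the left has conditional expectation given $r$ at least

$$\sigma\,\mathbb P[-jG_\Delta\ge3/\varepsilon\mid r]\ge\sigma\exp(-CL^{2/3}),$$

by (2.3). Hence $\mathbb E[\sigma;\sigma>\varepsilon]\le\frac12s^{1/3}\mathbb E[\sigma\sqrt r]$ for small $s$. Absorbing the contribution of $\{\sigma>\varepsilon\}$ into the left side gives (4.6).

Finally, let $|y|\ge s^3$. By (4.3) and $W(t',0)\ge0$, the chord of $v(t',\cdot)$ over $[K,K+|y|]$ has slope at most $g_++o(1)$. Likewise, the chord over $[K-|y|,K]$ has slope at least $g_--o(1)$. The last claim follows by concavity. □

### 4.2 Slow explosion: proof of Theorem 4.1(ii)

Put $\ell=1+L^{-2/3}$. We show that the optimal leverage is at most $\ell$, and that this is too little to force $u_n\to0$.

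**Step 1: a lower bound on the tails of the return.** For small $s$ and both signs, we claim that

$$\mathbb E\big(\pm Z-c\sqrt s/\ell\big)^+\ge s\exp(L^{1/3}/3).\tag{4.7}$$

On $[0,2/L]$, the hazard rate of $r$ is at most $\frac18L^2(1+O(1/L))$. So $\mathbb P[r\ge2/L]\ge\exp(-L/4-C)$. The independent event $\{\pm G\ge\sqrt{L/2}\,(1/\ell+2/L)\}$ has probability at least $\exp(-L/(4\ell^2)-C\log L)$. On the intersection of the two events, $\pm Z\ge c\sqrt s\,(1/\ell+1/L)$. The left side of (4.7) is thus at least

$$\exp\Big(-\frac L2-\frac L4-\frac L{4\ell^2}-C\log L\Big)\ge s\exp\Big(\frac12L^{1/3}-C'\log L\Big),$$

which proves the claim.

**Step 2: the value function keeps the kink.** Let $C_2=2b(g_-+\delta)$, $A=4C_2/c$ and $\bar v=\bar U+A\sqrt s\,|y|$. Suppose that $s$ is small enough for (4.7) and for $A\sqrt s\le\delta/4$. We use (4.1), the identity $|y'|=jy'+2(jy')^-$, and $\sqrt s-\sqrt{s'}\ge\Delta/(2\sqrt s)$. They give

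$$\mathbb E\bar v(t',x')-\bar v(t,x)\le C_2a\,\mathbb E\Delta-\frac{A|y|}{2\sqrt s}\,\mathbb E\Delta-\frac\delta2\,\mathbb E(-jaZ-|y|)^+.$$

If $ca\sqrt s\le\ell|y|$, the second term dominates the first. Otherwise the third term does, by (4.7) and $\Delta\le s$. Thus $\mathcal L\bar v\le\bar v$ near $T$, and Lemma 4.1 gives $v\le\bar v$ there.

Since $v(t,K)\ge U(K)=\bar v(t,K)$, the slope of $v(t,\cdot)$ drops by at least $\delta/2$ at $K$. So Lemma 4.3 applies with $h=0$ whenever $0<|y|\le K/2$. If $m>\ell$, then (4.5) contradicts (4.7). Together with (4.6), this shows that every optimal position satisfies

$$m\le\ell,\qquad\mathbb P[\sigma>\varepsilon]\le s^{1/4}\,\mathbb Er.\tag{4.8}$$

**Step 3: a supermartingale.** Let $\zeta=\log(1/u)$ and $f=(1+L^{-1/4})\sqrt{\zeta^+}$. We show that $\mathbb Ef'\le f$ under an optimal position, if $s$ is small and $\zeta\ge2$.

Put $J=\min(1,\log|\xi|+r/2)$, so that $\zeta'\le\zeta-J$ by (2.2). On $\{\sigma\le\varepsilon\}$, Lemma 2.1(ii) gives

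$$\mathbb E[J\mid r]\ge\tfrac12(r-\sigma^2)-C(\sigma^4+\sigma\sqrt\Delta).$$

Here the truncation at $1$ costs $O(\sigma^4)$, and the whole error is $O(L^{-2/3}r)$ because $\sigma^2\le4r$. On the same event, $\mathbb E[J^2\wedge1\mid r]\ge c_1\sigma^2$ for some $c_1>0$, since $J\ge\sigma/2$ when $jG_\Delta\ge1$. On $\{\sigma>\varepsilon\}$ we have $\mathbb E[J\mid r]\ge-C$ by Lemma 2.1(i). Using (4.8), we obtain

$$\mathbb EJ\ge\big(\tfrac12(1-m^2)-CL^{-2/3}\big)\mathbb Er,\qquad\mathbb E[J^2\wedge1]\ge\big(c_1m^2-CL^{-2/3}\big)\mathbb Er.$$

For $\zeta\ge2$ and $J\le1$,

$$\sqrt{\zeta/2}\le\sqrt{\zeta-J}\le\sqrt\zeta-\frac J{2\sqrt\zeta}-\frac{J^2\wedge1}{16\,\zeta^{3/2}}.$$

Since $m^2\le1+3L^{-2/3}$, it follows that for some $c_2>0$,

$$\mathbb E\sqrt{\zeta-J}\le\sqrt\zeta-\frac{\mathbb Er}{\sqrt\zeta}\Big(\frac{c_2}\zeta-CL^{-2/3}\Big).$$

Also $L'\ge L+r$, so $(L')^{-1/4}\le L^{-1/4}-\frac r8L^{-5/4}$. Therefore

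$$\mathbb Ef'-f\le-\frac{\mathbb Er}{\sqrt\zeta}\Big(\frac{c_2}\zeta+\frac{\zeta}{12}L^{-5/4}-CL^{-2/3}\Big).$$

The first two terms in the bracket add up to at least a constant times $L^{-5/8}$. As $5/8<2/3$, the right side is negative for small $s$.

Start the process $f$ at any quote close enough to $T$, and stop it when $\zeta<2$. It is then a nonnegative supermartingale, so it is almost surely bounded. Hence $\mathbb P[u_n\to0]=0$, and Lemma 2.2 completes the proof. □

### 4.3 Fast explosion: proof of Theorem 4.1(i)

Choose $\gamma\in(1/8,3/16)$ such that $\lambda\ge\gamma L^2/s$ near $T$. Fix constants

$$1<\ell_0<\ell_1<\ell_2<\sqrt{8\gamma}.$$

We first show that the leverage $\ell_2$ is safe, which gives a lower bound on $w$. We then show that a strategy can earn so large a value only by driving $u$ to zero with positive probability.

**Step 1: upper bounds on waiting times and returns.** Put $\Lambda=\gamma L^2$. The hazard rate of $r$ at $z$ is at least $\Lambda/(1-z)$. So $\mathbb P[r>z+z_1]\le(1-z)^\Lambda\,\mathbb P[r>z_1]$, and integration in $z_1$ gives

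$$\mathbb E(r-z)^+\le(1-z)^\Lambda\,\mathbb Er.$$

A smooth convex function $\chi$ with $\chi(0)=\chi'(0)=0$ satisfies $\chi(r)=\int_0^1\chi''(z)(r-z)^+dz$. We deduce that, for $0<\rho<\Lambda$,

$$\mathbb E\frac{r^2}{1-r}\le\frac{2\,\mathbb Er}{\Lambda-2},\qquad\mathbb P[r>\tfrac12]\le4(\tfrac34)^\Lambda\,\mathbb Er,\qquad\mathbb E[e^{\rho r}-1]\le\frac{\rho\Lambda}{\Lambda-\rho}\,\mathbb Er.\tag{4.9}$$

Take $\ell_2^2/8<\gamma_1<\gamma_2<\gamma$ and $\mu=\sqrt{2\gamma_1}\,L$. Let

$$Y=\frac{\log(1+Z)}{c\sqrt s}=\sqrt r\,G+O(\sqrt s)\,r.$$

For small $s$, $\mathbb E[\cosh\mu Y\mid r]\le\exp(\gamma_2L^2r)$. So (4.9) gives $\mathbb E[\cosh\mu Y-1]\le CL^2\,\mathbb Er$.

We have $|Z|\le e^{c\sqrt s|Y|}-1$. In particular, $|Z|>c\sqrt s/\ell_2$ forces $|Y|>1/\ell_2-O(\sqrt s)$, and

$$\big(|Z|-c\sqrt s/\ell_2\big)^+\le C\sqrt s\,e^{-\mu/\ell_2}(\cosh\mu Y-1).$$

Since $\sqrt{2\gamma_1}/\ell_2>1/2$, we conclude that

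$$\mathbb E\big(|Z|-c\sqrt s/\ell_2\big)^+=o(s\,\mathbb Er).\tag{4.10}$$

**Step 2: a lower bound on the value.** We claim that there is $u_0\in(0,1]$ such that, for small $s$,

$$w(t,y)\ge2\ell_0\qquad\text{whenever }0<u\le u_0.\tag{4.11}$$

For a large constant $A$, define

$$\phi(t,y)=g\theta\,su\,(2\ell_1-Au^{1/4}),\qquad\underline v=U+\phi^+.$$

We give a feedback rule for which $\mathbb E\underline v(t',x')\ge\underline v(t,x)$. If $\phi\le0$, take $a=0$. If $\phi>0$, then $0<u<(2\ell_1/A)^4$, and we take $m=\ell_2$, that is, $a=\ell_2u/c$. For large $A$, both $a$ and $|y|$ are at most $K/4$. So this position is admissible, and $x'\ge K/2$.

By (HU), the derivative of $U-\bar U$ is Lipschitz on $[K/2,3K/2]$ and bounded beyond. With (4.1), this gives

$$U(x')\ge U(x)+U'(x)\,aZ-Ca^2Z^2-\delta|y|\,\xi^-.$$

By (4.10), $|y|\,\mathbb E\xi^-=o(su\,\mathbb Er)$, that is, $\mathbb E\xi^-=o(\sqrt s\,\mathbb Er)$. Hence

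$$\mathbb EU(x')-U(x)\ge g\theta\,su\,\big(\ell_2-Cu-o(1)\big)\,\mathbb Er,\tag{4.12}$$

where $C$ does not depend on $A$.

Next, for either sign of $\xi$,

$$\phi^+(t',y')\ge g\theta\,su\,\Big(2\ell_1\sqrt{1-r}\;\xi^+-Au^{1/4}(1-r)^{3/8}(\xi^+)^{5/4}\Big).$$

We have $\mathbb E[\xi\mid r]=1+O(\sqrt s\,r)$ and $\mathbb E[\xi^2\mid r]=1+\ell_2^2r+O(\sqrt s\,r)$. By (4.9),

$$\mathbb E[\sqrt{1-r}\,\xi^+]\ge1-\big(\tfrac12+o(1)\big)\mathbb Er.$$

From $(\xi^+)^{5/4}\le\frac34\xi^++\frac14\xi^2$ and $\ell_2^2<3/2$, we get

$$\mathbb E\big[(1-r)^{3/8}(\xi^+)^{5/4}\big]\le1-\big(\tfrac38-\tfrac14\ell_2^2-o(1)\big)\mathbb Er\le1.$$

Thus $\mathbb E\phi^+(t',y')-\phi(t,y)\ge-g\theta\,su\,(\ell_1+o(1))\,\mathbb Er$. Adding (4.12) gives $\mathbb E\underline v(t',x')\ge\underline v(t,x)$, if $A$ is large and $s$ is small.

Under this rule $\underline v(\tau_n,X_n)$ is a submartingale. Since $\phi^+\le Cs$, it converges in $L^1$ to $U(X_T)$, and so $v\ge\underline v$ near $T$. Finally, $U\ge\bar U-Cy^2$ near $K$. Hence $w\ge2\ell_1-Au^{1/4}-Cu$ for small $u$, which proves (4.11).

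**Step 3: a supermartingale built from the value function.** Fix $\eta>0$ with $1+2\eta<\ell_0$, so that $\eta<1/8$. Let $k=\frac12+2\eta$. Given a small $s_*$, set $L_*=\log(1/s_*)$ and $p=L_*^{-3/4}$, and define

$$\mathcal D=\big\{s_*^2<s\le s_*,\ \ |y|>s_*^3,\ \ u\le u_0/3\big\},\qquad F=\Big(\frac{|y|}{s^k}\Big)^p(1-pw).$$

Consider an optimal step from a state in $\mathcal D$. Call it *regular* if

$$\sigma\le\varepsilon,\qquad r\le1/2,\qquad|\xi-1|\le1/2,$$

and let $I$ be the event that it is not regular. A regular step has $u'\le3u\le u_0$. So by (4.3) and (4.11), both in $\mathcal D$ and after a regular step,

$$2\ell_0\le w\le CL_*^{2/3},\qquad\tfrac12\le1-pw\le1.\tag{4.13}$$

On $I$, we redefine $F'$ to be $s_*^{-2\eta p}$. We claim that, for small $s_*$,

$$\mathbb EF'\le F.\tag{4.14}$$

The number of quotes may be arbitrarily large, so all errors will be measured against the size of one step,

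$$\Gamma=\mathbb E\big[r+\sigma^21_{\{\sigma\le\varepsilon\}}\big].$$

Lemma 4.3 applies with $h=|y|$. It gives $\mathbb E[\sigma;\sigma>\varepsilon]\le s^{1/3}\Gamma$ and $\mathbb E[\sigma\sqrt r]\le\Gamma$.

*Irregular steps.* We have

$$\mathbb E[1+|\xi|;\ I]\le e^{-\sqrt{L_*}}\,\Gamma.\tag{4.15}$$

Indeed, $\{\sigma>\varepsilon\}$ contributes at most $C\varepsilon^{-1}s^{1/3}\Gamma$. The event $\{\sigma\le\varepsilon,\ r>1/2\}$ contributes at most $C(3/4)^\Lambda\Gamma$, by (4.9). On the rest of $I$, we have $1+|\xi|\le10\sigma^2G_\Delta^2$ and $|G_\Delta|>1/(2\varepsilon)$. By (2.3) and the Cauchy–Schwarz inequality, this part contributes at most $C\exp(-L^{2/3}/C)\,\Gamma$.

*The dynamic programming equation.* By optimality and (4.1),

$$W(t,y)\le\mathbb EW(t',y')+ga\,\mathbb EZ.$$

Divide by $g\theta\sqrt s\,|y|$. The last term becomes $(1+O(s))\,\mathbb E[\sigma\sqrt r]$. The contribution of $I$ is $o(\Gamma)$, by (4.3) and (4.15). Hence

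$$w\le\mathbb E[\sqrt{1-r}\;\xi w';\ I^c]+\mathbb E[\sigma\sqrt r;\ \sigma\le\varepsilon]+o(\Gamma).$$

Now $1-\sqrt{1-r}\ge r/2$, and $w'\ge2\ell_0$ on $I^c$. Moreover $\mathbb E[r\xi;I^c]=\mathbb Er+o(\Gamma)$. It follows that

$$\mathbb E[\xi w';\ I^c]\ge w+\ell_0\,\mathbb Er-\mathbb E[\sigma\sqrt r;\ \sigma\le\varepsilon]-o(\Gamma).\tag{4.16}$$

*Replacing $\xi$ by $\xi^p$.* Let $w^\circ=w(t',y)$, which is a function of $r$ alone. It lies in $[0,CL_*^{2/3}]$ when $r\le1/2$. By the monotonicity (4.2), on $I^c$,

$$(\xi-\xi^p)\,w'\le(\xi-\xi^p)\,w^\circ.$$

On $\{\sigma\le\varepsilon\}$, Lemma 2.1(ii) gives $\mathbb E[\xi-|\xi|^p\mid r]=O(p\sigma^2+\sigma\sqrt\Delta)$. With (4.15), we obtain

$$\mathbb E[(\xi-\xi^p)w';\ I^c]\le CL_*^{2/3}\big(p+\sqrt s+e^{-\sqrt{L_*}}\big)\Gamma=o(\Gamma).\tag{4.17}$$

The same lemma gives

$$\mathbb E[\xi^p;\ I^c]\le1-\tfrac p2\,\mathbb E[\sigma^2;\ \sigma\le\varepsilon]+p\,o(\Gamma).\tag{4.18}$$

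*The drift of $F$.* On $I^c$,

$$F'=(|y|/s^k)^p\,(1-r)^{-kp}\,\xi^p(1-pw').$$

Here $(1-r)^{-kp}\le1+kp\,r/(1-r)$ and $0\le\xi^p(1-pw')\le(3/2)^p$. Combining these bounds with (4.9) and (4.16)–(4.18) gives

$$\frac{\mathbb E[F';I^c]}{(|y|/s^k)^p}\le1-pw-p\,\mathbb E\Big[(\ell_0-k)r+\big(\tfrac12\sigma^2-\sigma\sqrt r\big)1_{\{\sigma\le\varepsilon\}}\Big]+p\,o(\Gamma).$$

Since $\ell_0-k>1/2$, the quadratic form $(\ell_0-k)r-\sigma\sqrt r+\frac12\sigma^2$ in $(\sqrt r,\sigma)$ is positive definite. The expectation on the right is therefore at least $c_3\Gamma$, with $c_3>0$. Finally, by (4.15),

$$\frac{\mathbb E[F';I]}{(|y|/s^k)^p}\le s_*^{-4p}\,e^{-\sqrt{L_*}}\,\Gamma=\exp\big(4L_*^{1/4}-\sqrt{L_*}\big)\,\Gamma=p\,o(\Gamma).$$

This proves (4.14).

**Step 4: conclusion.** Fix a small $s_0$, and call an index $n$ *good* if $s_n\le s_0$ and $u_n\le s_n^\eta$. Let $n$ be good. Work conditionally on $\mathcal F_n$, take $s_*=s_n$, and let $\bar n$ be the first index with $s_{\bar n}\le s_*^2$. We claim that

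$$\mathbb P[\bar n\text{ is not good}\mid\mathcal F_n]\le C\exp(-\eta L_*^{1/4}).\tag{4.19}$$

If $|y_n|\le s_*^3$, put $\nu=n$. Otherwise the state is in $\mathcal D$, and $F_n\le s_*^{-\eta p}$. In that case let $\nu\le\bar n$ be the first index reached by an irregular step or lying outside $\mathcal D$. Say that the run *fails* if one of the following occurs:

- the last step is irregular;
- $u_\nu>u_0/3$;
- $\nu=\bar n$, and this index is not good.

Since $|y|/s^k=u/s^{2\eta}$, (4.13) shows that $F_\nu\ge\frac13s_*^{-2\eta p}$ in each case. By (4.14) and optional stopping, failure has probability at most $3s_*^{\eta p}=3\exp(-\eta L_*^{1/4})$.

If the run does not fail, then either $\bar n$ is good, or $\nu<\bar n$ and $|y_\nu|\le s_*^3$. In the latter case, condition on $\mathcal F_\nu$. By (4.4) and the martingale property under $\mathbb Q$,

$$\mathbb Q[|y_{\bar n}|>s_*^2]\le Cs_*.$$

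By the Cauchy–Schwarz inequality, the same event has $\mathbb P$-probability at most $C\sqrt{s_*}$. Also, $s_{\bar n}\ge s_*^2/2$ except with probability at most $2^{-\gamma L_*^2}$. Outside these two exceptional events, $u_{\bar n}\le2\sqrt{s_{\bar n}}\le s_{\bar n}^\eta$. This proves (4.19).

From $n$ to $\bar n$, the variable $L$ at least doubles. So if $s_0$ is small, the bounds (4.19) for successive rounds add up to at most $1/2$. Starting from a good index, there are then infinitely many good indices with conditional probability at least $1/2$. On that event, $\hat X_T=K$.

It remains to reach a good index. Since $b>0$ and $U$ is differentiable at $X_0$ with $U'(X_0)>0$, a small investment for one period is strictly better than never trading. So the optimal strategy $\hat\alpha$ has a smallest $n$ with $\mathbb P[\hat\alpha_n>0]>0$, and $\hat X_n=X_0<K$ almost surely. On $\{\hat\alpha_n>0\}$, the pair $(\tau_{n+1},\hat X_{n+1})$ has a positive conditional density on $(\tau_n,T)\times(X_0,\infty)$. Thus $n+1$ is good with positive probability, and Theorem 4.1 is proved. □
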